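# Sharp Residual Exponents for Biased Stochastic Gradient Recursions, with and without Input-to-State Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far from stationary the late iterates of stochastic gradient descent can be when the oracle has a persistent bias of size $\epsilon$. For real-analytic objectives, the known bound on the limiting gradient norm, due to Tadić and Doucet, is $O(\epsilon^{1/2})$. We show that the optimal exponent is $2/3$, and that it rises to $3/4$ when the limiting differential inclusion is input-to-state stable. Neither value can be improved, even for polynomials in two variables. In terms of the Łojasiewicz exponent $\theta$, the two optimal exponents are $\min\{1,2/(3\theta)\}$ and $\min\{1,3/(4\theta)\}$. For objectives of class $C^p$ on $\mathbb R^d$ with $p>d\ge2$, the optimal exponent is $2(p-d)/(3(p-1))$.

## I. Introduction

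This paper concerns the stochastic recursive inclusion
$$x_{n+1}=x_n+\alpha_n\big(-\nabla f(x_n)+b_n+M_{n+1}\big),\qquad b_n\in\bar B(0,\epsilon),\tag{1}$$
in $\mathbb R^d$, $d\ge2$, with step sizes $\alpha_n$, martingale noise $M_{n+1}$ and a bias $b_n$ that need not vanish. Its continuous-time limit is
$$\dot x(t)\in-\nabla f(x(t))+\bar B(0,\epsilon).\tag{2}$$

Paul, Shenoy and Mahindrakar [1] study such recursions through input-to-state stability (ISS); see also Sontag [2]. They show that if the limiting inclusion is ISS, then bounded iterates end up near the equilibrium. They apply this to zeroth-order optimization under the Polyak–Łojasiewicz (PL) inequality. Both objectives in their experiments are real-analytic. One gives an ISS inclusion and the other does not, yet the method behaves similarly on the two.

This suggests a question: **once the iterates are bounded, does ISS make them any more accurate?** We measure accuracy by the residual $\limsup_n\|\nabla f(x_n)\|$, which makes sense with or without ISS. Bounds for a randomly selected or best iterate [3], [4] do not control it, because the bias can repeatedly carry the iterates up a gentle slope and release them down a steep one.

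The answer is yes, and the gain can be computed exactly. Our contributions are as follows.

- **Residual without ISS.** The closest earlier result is that of Tadić and Doucet [5]. They bound the residual by $O(\epsilon^{1/2})$ for analytic $f$, and by $O(\epsilon^{q/2})$ for $f\in C^p$, where $q=(p-d)/(p-1)$. To our knowledge these are the best bounds available for these classes. Theorem 1 replaces them by $O(\epsilon^{2/3})$ and $O(\epsilon^{2q/3})$. The relation behind it, a change of order $\|\nabla f\|^{3/2}$ in the objective, is familiar from cubic regularization [6]. Here it holds for the plain gradient method, because trajectories in the limit set can be followed in both time directions.

- **Residual under ISS.** If (2) is ISS and $f$ is analytic, the residual is $O(\epsilon^{3/4})$ (Theorem 2). It is $O(\epsilon)$ whenever the Łojasiewicz exponent is at most $3/4$, whereas the PL inequality assumed in [1] is the case of exponent $1/2$. The proof uses the sum-of-squares decomposition of Fefferman and Phong [7].

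- **Sharpness.** All these exponents are optimal (Theorems 3 and 4). The analytic examples are explicit planar polynomials. The $C^p$ example is a quantitative variant of Whitney's function that is not constant on an arc of critical points [8].

## II. Notation and Math Preliminaries

Coordinates on $\mathbb R^d$ are written $\xi_1,\dots,\xi_d$, and $Q$ is a fixed closed ball. We put $Z_\epsilon=\{x:\|\nabla f(x)\|\le\epsilon\}$ and always take $0<\epsilon\le1$. A function is of class $C^{k,1}$ if it is $C^k$ and its derivatives of order $k$ are locally Lipschitz. Throughout, $f$ is at least $C^{1,1}$. Constants $C,c>0$ may depend on $f$ and $Q$, but not on $\epsilon$ or on the recursion.

The inclusion (2) is ISS with respect to $x^*$ if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that all solutions of $\dot x=-\nabla f(x)+b(t)$ satisfy
$$\|x(t)-x^*\|\le\beta(\|x(0)-x^*\|,t)+\gamma(\|b\|_\infty).$$

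We use three published results.

- **(Ł) Łojasiewicz [9].** If $f$ is real-analytic near $z$, then for some $\theta\in[1/2,1)$ we have $|f(x)-f(z)|^\theta\le C\|\nabla f(x)\|$ near $z$.
- **(Y) Yomdin [10], as used in [5].** If $f\in C^p$ for an integer $p>d$, then $f(Z_\epsilon\cap Q)$ has Lebesgue measure at most $C\epsilon^q$, where $q=(p-d)/(p-1)$.
- **(FP) Fefferman–Phong [7]; see [11] for a proof.** Every nonnegative, compactly supported $C^{3,1}$ function on $\mathbb R^d$ is a finite sum of squares of $C^{1,1}$ functions.

## III. Asymptotic Residual Analysis

The first two assumptions are those of [1] and are in force throughout. The third is invoked where needed.

**Assumption 1.** The step sizes are positive, $\sum_n\alpha_n=\infty$ and $\sum_n\alpha_n^2<\infty$.

**Assumption 2.** The noise is a martingale difference sequence for a filtration $\{\mathcal F_n\}$, and $\mathbb E[\|M_{n+1}\|^2\mid\mathcal F_n]\le K$ for some constant $K$.

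**Assumption 3.** There are $\theta\in[1/2,1)$ and a finite set $\mathcal V\subset\mathbb R$ such that
$$\operatorname{dist}(f(x),\mathcal V)\le C\|\nabla f(x)\|^{1/\theta}\qquad\text{for all }x\in Q.$$

By (Ł) and compactness, every analytic $f$ satisfies Assumption 3 for some $\theta$. If $f$ has critical points in $Q$, one can take $\mathcal V$ to be the set of their values. The PL inequality is the case $\theta=1/2$, $\mathcal V=\{\min f\}$.

Let $\Lambda$ be the set of limit points of $\{x_n\}$. Let $\Omega_Q$ be the event that $\{x_n\}$ is bounded and $\Lambda\subset Q$. The *residual floor* $R_f(\epsilon)$ is the least number such that
$$\limsup_{n\to\infty}\|\nabla f(x_n)\|\le R_f(\epsilon)\quad\text{a.s. on }\Omega_Q$$
for every recursion (1) satisfying Assumptions 1 and 2. On $\Omega_Q$, the left side equals $\max_\Lambda\|\nabla f\|$.

The following description of $\Lambda$ is known in substance [5], [12], [13]. We include a short proof.

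**Proposition 1.** Almost surely on the event that $\{x_n\}$ is bounded:

(a) for each $z\in\Lambda$ there is a solution $x:\mathbb R\to\Lambda$ of (2) with $x(0)=z$;

(b) $f(\Lambda)$ is an interval, and $f(\Lambda)=f(\Lambda\cap Z_\epsilon)$.

*Proof.* The series $\sum_k\alpha_kM_{k+1}$ is an $L^2$-bounded martingale, so it converges almost surely. Put $y_n=x_n+\sum_{k\ge n}\alpha_kM_{k+1}$. Then $y_n-x_n\to0$ and
$$y_{n+1}=y_n+\alpha_n\big(-\nabla f(y_n)+b_n+o(1)\big).\tag{3}$$
Interpolate $y_n$ linearly at the times $\sum_{k<n}\alpha_k$. The resulting curve is bounded and Lipschitz. Shift time along a subsequence on which $y_n\to z$. Along a further subsequence, the shifted curves converge locally uniformly and the shifted biases converge weak-$*$. Passing to the limit in the integrated form of (3) gives (a).

By (3), the increments of $f(y_n)$ tend to zero, so $f(\Lambda)=[\liminf f(y_n),\limsup f(y_n)]$. Moreover,
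$$f(y_{n+1})-f(y_n)\le\alpha_n\Big(\|\nabla f(y_n)\|\big(\epsilon-\|\nabla f(y_n)\|\big)+o(1)\Big).$$
If $v$ is interior to $f(\Lambda)$, then $f(y_n)\le v<f(y_{n+1})$ infinitely often. Any limit point of these $y_n$ has value $v$ and, by the last display, lies in $Z_\epsilon$. The endpoints of the interval follow by compactness.

If $f(\Lambda)$ is a single point, then $f$ is constant along the solutions in (a). Since $f$ strictly decreases along solutions outside $Z_\epsilon$, we get $\Lambda\subset Z_\epsilon$. ∎

It is convenient to follow solutions by arc length.

**Lemma 1.** Follow a solution of (2), forward or backward, over a time interval on which $\|\nabla f\|>\epsilon$. Let $y(s)$ be its arc-length parametrization and $g=\nabla f(y(s))$. For almost every $s$ there is $b\in\bar B(0,\epsilon)$ with
$$y'(s)=\pm\frac{g-b}{\|g-b\|},\qquad\pm(f\circ y)'(s)\ge\sqrt{\|g\|^2-\epsilon^2}.\tag{4}$$
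The upper sign corresponds to backward time.

*Proof.* The speed $\|g-b\|$ is locally bounded above and away from zero, which justifies the reparametrization. Let $v=(g-b)/\|g-b\|$. Then $\langle g,v\rangle>0$. The vectors $g$ and $b$ have the same component orthogonal to $v$, so $\langle g,v\rangle^2\ge\|g\|^2-\epsilon^2$. ∎

**Theorem 1 (Residual without ISS).** Let $f\in C^{2,1}$, let $L_2>0$ be a Lipschitz constant of $\nabla^2f$ on $Q$, and put $\omega=\limsup f(x_n)-\liminf f(x_n)$. Almost surely on $\Omega_Q$,
$$\limsup_{n\to\infty}\|\nabla f(x_n)\|\le\sqrt d\,\Big(\epsilon+\big(\tfrac98L_2\,\omega^2\big)^{1/3}\Big).\tag{5}$$
Consequently:

(i) Under Assumption 3, $R_f(\epsilon)\le\sqrt d\,\epsilon+C\epsilon^{2/(3\theta)}$. In particular, $R_f(\epsilon)=O(\epsilon^{2/3})$ for every analytic $f$.

(ii) If $f\in C^p$ with $p>d$, then $R_f(\epsilon)\le C\epsilon^{2q/3}$.

*Proof.* Fix $z\in\Lambda$ and a unit eigenvector $e$ of $\nabla^2f(z)$, with eigenvalue $\mu$. Suppose that
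$$\delta:=\langle\nabla f(z),e\rangle-\epsilon>0.$$
Follow the solution of Proposition 1(a) from $z$, backward if $\mu\ge0$ and forward if $\mu<0$. Do so over the maximal time interval on which $\langle\nabla f,e\rangle>\epsilon$. Let $y(s)$, $0\le s<S$, be the arc-length parametrization, and put $u(s)=\langle\nabla f(y(s)),e\rangle$.

On this interval $\langle g-b,e\rangle>0$. By (4) and the choice of direction, $\mu\langle y',e\rangle\ge0$. Since $\|y(s)-z\|\le s$,
$$u'(s)=\mu\langle y',e\rangle+\big\langle(\nabla^2f(y)-\nabla^2f(z))y',e\big\rangle\ge-L_2s.$$
Hence $u(s)-\epsilon\ge\delta-L_2s^2/2$.

We claim that $S\ge s_*:=\sqrt{2\delta/L_2}$. Otherwise $u-\epsilon$, and with it the speed, would be bounded away from zero. The time interval would then be finite, with $u>\epsilon$ at its end, contradicting maximality.

The curve $y$ stays in $\Lambda$, and $\sqrt{\|g\|^2-\epsilon^2}\ge u-\epsilon$. So (4) gives
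$$\omega\ge\int_0^{s_*}\Big(\delta-\frac{L_2s^2}{2}\Big)ds=\frac23\,\delta\sqrt{\frac{2\delta}{L_2}},$$
that is, $\delta^3\le\frac98L_2\omega^2$. Applying this to $\pm e$ for each vector $e$ of an orthonormal eigenbasis proves (5).

By Proposition 1(b), $\omega$ is at most the measure of $f(Z_\epsilon\cap Q)$. This measure is at most $C\epsilon^{1/\theta}$ under Assumption 3, and at most $C\epsilon^q$ by (Y) in case (ii). ∎

## IV. The Residual under Input-to-State Stability

The proof of Theorem 1 is limited by the cubic term of $f$. Near a minimum, nonnegativity of $f-\min f$ constrains that term. We first exploit this for least-squares objectives.

**Proposition 2.** Suppose that $f=f^*+\frac12\|\Phi\|^2$ near $Q$, where $f^*$ is a constant and $\Phi$ is a vector-valued map whose Jacobian $J$ is $B$-Lipschitz on $Q$. Put $h=\limsup f(x_n)-f^*$. Almost surely on $\Omega_Q$,
$$\limsup_{n\to\infty}\|\nabla f(x_n)\|\le\sqrt d\,\big(\epsilon+3d^{1/8}B^{1/2}h^{3/4}\big).$$

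*Proof.* Let $z\in\Lambda$ attain $G=\max_\Lambda\|\nabla f\|$. Put $\delta=G/\sqrt d-\epsilon$, and assume $\delta>0$, since otherwise there is nothing to prove. Write $J_0=J(z)$. Choose a unit eigenvector $e$ of $J_0^\top J_0$, with eigenvalue $\varsigma^2=\|J_0e\|^2$, $\varsigma\ge0$, such that
$$\langle\nabla f(z),e\rangle\ge G/\sqrt d=\epsilon+\delta.$$

Follow the solution of Proposition 1(a) backward from $z$ by arc length, for as long as $u(s):=\langle\nabla f(y(s)),e\rangle$ exceeds $\epsilon+\delta/2$. During this phase, (4) and $\|g-b\|\le2G$ give
$$\langle y',e\rangle\ge\frac{\delta}{4G},\qquad(f\circ y)'\ge\nu:=\tfrac12\sqrt{\delta(\epsilon+\delta)}.$$
The speed is at least $\delta/2$, and $f^*\le f\le f^*+h$ on $\Lambda$. Hence the phase ends at some $S\le h/\nu$, with $u(S)=\epsilon+\delta/2$.

We compare $u(s)=\langle\Phi(y(s)),J(y(s))e\rangle$ with its frozen version $\tilde u(s)=\langle\Phi(y(s)),J_0e\rangle$. Since $\|\Phi\|\le\sqrt{2h}$ on $\Lambda$,
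$$|u(s)-\tilde u(s)|\le Bs\sqrt{2h}.$$
Moreover,
$$\tilde u'(s)=\varsigma^2\langle y',e\rangle+\big\langle(J(y)-J_0)y',J_0e\big\rangle\ge\frac{\delta}{4G}\,\varsigma^2-Bs\,\varsigma\ge-\frac{GB^2s^2}{\delta},$$
where the last step minimizes over $\varsigma$. Therefore
$$\frac\delta2\le u(0)-u(S)\le BS\sqrt{2h}+\frac{GB^2S^3}{3\delta}.\tag{6}$$

Now $\nu\ge\delta/2$ and $G=4\sqrt d\,\nu^2/\delta$. Thus $S\le2h/\delta$ and $GS^3/\delta\le8\sqrt d\,h^3/\delta^3$. Divide (6) by $\delta$ and put $Y=d^{1/4}Bh^{3/2}/\delta^2$. We obtain
$$\tfrac12\le2\sqrt2\,Y+\tfrac83Y^2.$$
This forces $Y\ge1/9$, that is, $\delta\le3d^{1/8}B^{1/2}h^{3/4}$. ∎

**Theorem 2 (Residual under ISS).**

(i) Let $f\in C^{3,1}$ have minimum value $f^*$, and let Assumption 3 hold with $\mathcal V=\{f^*\}$. Then
$$R_f(\epsilon)\le\sqrt d\,\epsilon+C\epsilon^{3/(4\theta)}.$$

(ii) Let $f$ be analytic and let (2) be ISS. There is a constant $C$, depending only on $f$, such that
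$$\limsup_{n\to\infty}\|\nabla f(x_n)\|\le C\epsilon^{3/4}$$
almost surely on the event that $\{x_n\}$ is bounded.

*Proof.* (i) Let $\chi\ge0$ be a smooth, compactly supported function equal to $1$ near $Q$. Applying (FP) to $2\chi(f-f^*)$ gives the representation required in Proposition 2. Proposition 1(b) and Assumption 3 give $h\le C\epsilon^{1/\theta}$.

(ii) Every unperturbed trajectory converges to $x^*$, and $f$ is nonincreasing along it. So $x^*$ is the only critical point and is a global minimizer. Take $Q=\bar B(x^*,\gamma(1))$. Apply the ISS estimate on $[-t,0]$ to the solutions in Proposition 1(a), and let $t\to\infty$. This gives $\Lambda\subset Q$ almost surely on the event of boundedness. By (Ł), Assumption 3 holds with $\mathcal V=\{f(x^*)\}$ and some $\theta<1$, so (i) applies. ∎

## V. Sharpness of the Exponents

An *$\epsilon$-loop* consists of a solution $\zeta:[0,T]\to\mathbb R^d$ of (2), together with a continuous return path from $\zeta(T)$ to $\zeta(0)$ along which $\|\nabla f\|<\epsilon$.

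**Lemma 2.** Suppose that an $\epsilon$-loop lies in the interior of $Q$. For every step-size sequence satisfying Assumption 1, there is a noise-free recursion (1) that stays in $Q$ and has $\zeta([0,T])\subset\Lambda$. In particular,
$$R_f(\epsilon)\ge\max_t\|\nabla f(\zeta(t))\|.$$

*Proof.* Choose $r,\eta>0$ so that the $r$-neighborhood of the loop lies in $Q$, and $\|\nabla f\|\le\epsilon-\eta$ on the open $r$-neighborhood $U$ of the return path. When $x_n\in U$, any bias $b_n=\nabla f(x_n)+w$ with $\|w\|\le\eta$ is admissible, and it gives $x_{n+1}=x_n+\alpha_nw$. The set $U$ is polygonally connected and $\sum\alpha_n=\infty$. So the iterate can stand still, or travel within $U$ to any point of $U$ in finitely many steps.

Start at $\zeta(0)$ and wait until all remaining steps are small. Then, for as many steps as fit in a time $T$, let $b_n$ be the average of the input of $\zeta$ over the corresponding time step. By Grönwall's inequality, the iterates follow $\zeta$ with an error at most a constant times the largest remaining step. They therefore stay in $Q$ and end in $U$. Return to $\zeta(0)$ and repeat. The tracking errors tend to zero, which proves the claim. ∎

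**Theorem 3 (Planar examples).** Let $d=2$ and let $Q$ be centered at the origin. Let $m\in\{3,4\}$, let $k\ge1$ be real, and put $\theta=1-1/(mk)$. There is $f\in C^{m-1,1}$ satisfying Assumption 3 with this $\theta$ and $\mathcal V=\{0\}$, such that for all small $\epsilon$,
$$c\,\epsilon^{(m-1)/(m\theta)}\le R_f(\epsilon)\le C\epsilon^{(m-1)/(m\theta)}.$$
For $m=4$, the inclusion (2) is ISS. For integer $k$, one can take the following polynomials:

| $m$ | $f$ | order of $R_f(\epsilon)$ |
|---|---|---|
| $3$ | $\xi_2^3-3\xi_1^{2k}\xi_2$ | $\epsilon^{2k/(3k-1)}$ |
| $4$ | $(\xi_2^2-\xi_1^{2k})^2+\xi_1^{4k}$ | $\epsilon^{3k/(4k-1)}$ |

Letting $k\to\infty$ shows that $2/3$ and $3/4$ are optimal for analytic objectives. Real values of $k$ cover every $\theta\ge2/3$ in Theorem 1(i) and every $\theta\ge3/4$ in Theorem 2(i). For smaller $\theta$ those bounds are $O(\epsilon)$, which is optimal because the bias can hold the iterate at any point of $Z_\epsilon$. Adding $\xi_3^2+\dots+\xi_d^2$ extends the examples to every $d\ge2$.

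*Proof.* Let $W(s)=s^3-3s$ if $m=3$, and $W(s)=s^4-2s^2+2$ if $m=4$. If $k$ is not an integer, modify $W$ smoothly on $|s|\ge2$, without creating critical points, so that $W(s)=s^m$ for $|s|\ge3$. Define
$$f(\xi)=|\xi_1|^{mk}\,W\big(\xi_2/|\xi_1|^k\big)\quad(\xi_1\ne0),\qquad f(0,\xi_2)=\xi_2^m.$$
For integer $k$ these are the stated polynomials.

*Regularity.* The function $f$ is smooth away from the origin, and $f(t\xi_1,t^k\xi_2)=t^{mk}f(\xi)$ for $t>0$. Under this scaling, $\partial_1^i\partial_2^jf$ has degree $mk-i-kj\ge k(m-i-j)$. So the derivatives of order below $m$ tend to zero at the origin, and those of order $m$ are bounded near it. Hence $f\in C^{m-1,1}$.

*Assumption 3 and ISS.* For $\xi_1>0$ and $s=\xi_2/\xi_1^k$,
$$\partial_1f=k\,\xi_1^{mk-1}\big(mW(s)-sW'(s)\big),\qquad\partial_2f=\xi_1^{(m-1)k}\,W'(s).\tag{7}$$
The functions $W$ and $W'$ have no common zero, $f$ is even in $\xi_1$, and $\partial_2f(0,\xi_2)=m\xi_2^{m-1}$. So the origin is the only critical point. With $\varrho=\max\{|\xi_1|,|\xi_2|^{1/k}\}$, scaling gives
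$$|f|\le C\varrho^{mk},\qquad\|\nabla f\|\ge c\min\{\varrho^{mk-1},\varrho^{(m-1)k}\}.$$
This yields Assumption 3.

For $m=4$, both $f$ and $\|\nabla f\|$ are positive definite and radially unbounded. Since
$$\langle\nabla f,-\nabla f+b\rangle\le-\tfrac12\|\nabla f\|^2+\tfrac12\|b\|^2,$$
$f$ is an ISS-Lyapunov function. The upper bounds on $R_f$ now follow from Theorems 1 and 2.

*Lower bound.* Put $s_0=-1$ if $m=3$, and $s_0=0$ if $m=4$. Then $W'(s_0)=W'(1)=0$, $W'<0$ on $(s_0,1)$, and $|W'(1/2)|\ge1$. Also $|mW-sW'|\le8$ on $[-1,1]$. Define $a>0$ by $9ka^{mk-1}=\epsilon$.

Consider the ridge $\xi_2=s_0\xi_1^k$ and the valley $\xi_2=\xi_1^k$, for $0\le\xi_1\le a$. They meet at the origin, and by (7) we have $\|\nabla f\|<\epsilon$ on both.

On the segment $\xi_1=a$ between them, the input $b=(\partial_1f,0)$ is admissible. It gives $\dot\xi_1=0$ and $\dot\xi_2=-\partial_2f$. In finite time, this solution runs from a point arbitrarily near the ridge to a point arbitrarily near the valley. Returning along the valley and the ridge closes an $\epsilon$-loop, which lies in the interior of $Q$ for small $\epsilon$. The solution passes through $s=1/2$, so Lemma 2 gives
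$$R_f(\epsilon)\ge a^{(m-1)k}=\Big(\frac{\epsilon}{9k}\Big)^{(m-1)/(m\theta)}.\qquad∎$$

**Remark 1.** The lower bound in the ISS example also holds in the presence of noise. The ridge can be climbed at a small positive speed, so a single input on a finite interval steers the origin to the steep point $(a,a^k/2)$. Repeat this input, separated by bias-free pauses whose lengths tend to infinity.

By (3) and Grönwall's inequality, bounded iterates track the corresponding differential equation on windows of any fixed length, with vanishing error. By global asymptotic stability, their positions at the ends of the pauses tend to the origin. Hence the steep point belongs to $\Lambda$. One deterministic bias sequence therefore works for every initial point and every admissible noise, almost surely on the event of boundedness.

**Remark 2.** The coefficient $\sqrt d$ of $\epsilon$ in Theorems 1(i) and 2(i) is also optimal. Take $f=\frac12\sum_iN^{2i}\xi_i^2$, for which $\theta=1/2$. Starting at the origin, apply a bias of size $\epsilon$ along the $i$th axis for a time $N^{1-2i}$, for $i=1,\dots,d$ in turn. At the end, every component of $\nabla f$ tends to $\epsilon$ as $N\to\infty$. Switching the bias off then closes an $\epsilon$-loop.

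The next theorem, proved in the Appendix, shows that Theorem 1(ii) is sharp.

**Theorem 4 (Finite smoothness).** For all integers $p>d\ge2$, there is $f\in C^p(\mathbb R^d)$ such that
$$\liminf_{\epsilon\to0}\frac{\ln R_f(\epsilon)}{\ln\epsilon}=\frac{2(p-d)}{3(p-1)}.$$

## VI. Leveraging Theorems 1 and 2 for Zeroth-Order Optimization

The zeroth-order oracle of [1, Section V] has bias at most $c_1/\lambda+c_2\lambda$ and mean-square error at most $c_3/\lambda^2$, where $\lambda$ is the smoothing parameter. The resulting method has the form (1), and the best choice of $\lambda$ gives $\epsilon=2\sqrt{c_1c_2}$. For analytic objectives, the residual is therefore $O((c_1c_2)^{1/3})$ in general and $O((c_1c_2)^{3/8})$ under ISS. The bound of [5] gives $O((c_1c_2)^{1/4})$. Our exponents are optimal over oracles obeying these two error bounds, although a particular finite-difference estimator may do better.

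The test function $\xi_1^4-\xi_1^2+\xi_2^2+\sin\xi_2$ of [1] lies outside the theory of that paper. Its three critical points are nondegenerate, so Assumption 3 holds with $\theta=1/2$. Theorem 1 gives $R_f(\epsilon)\le\sqrt2\,\epsilon+O(\epsilon^{4/3})$. This agrees with the similar behavior of the two experiments in [1], since ISS changes the optimal exponent only when $\theta>2/3$.

Residual bounds also control the distance to the critical set $Z_0$. Suppose that $\operatorname{dist}(x,Z_0)\le C\|\nabla f(x)\|^\kappa$ on $Q$ for some $\kappa>0$. In the setting of Theorem 1(i), almost surely on $\Omega_Q$,
$$\limsup_{n\to\infty}\operatorname{dist}(x_n,Z_0)\le C\epsilon^{\kappa\min\{1,\,2/(3\theta)\}}.$$
Bolte, Le, Moulines and Pauwels [13, Lemma 6] obtain the exponent $\kappa\min\{1,(1-\theta)/(\theta(1+\kappa))\}$, in a setting that also allows nonsmooth objectives. For $C^{2,1}$ objectives, the exponent above is strictly larger for every $\theta\in[1/2,1)$.

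## VII. Conclusion

We have found the optimal exponents relating a persistent gradient bias to the limiting residual. For analytic objectives the exponent is $2/3$, and input-to-state stability raises it to $3/4$. The bounds apply to bounded iterates of the unconstrained recursion. Projected recursions and finite-time versions of these estimates are left for future work.

## Appendix: Proof of Theorem 4

We build a long, gently rising path by nesting switchbacks, and then attach a cubic cliff to it.

Fix a smooth $\sigma:\mathbb R\to[0,1]$ with $\sigma=0$ on $(-\infty,1/4]$ and $\sigma=1$ on $[3/4,\infty)$. Put $I=[0,1]^d$ and $\phi_0(\xi)=\sigma(\xi_1)$. For an integer $N\ge2$, put $\rho=3^dN$. Constants $C_N$ depend only on $N$, $p$, $d$ and the fixed cutoff functions.

**Lemma 3.** For each integer $\ell\ge1$ there is a smooth $\psi:\mathbb R^d\to\mathbb R$ such that:

(a) $\psi-\phi_0$ has compact support in the interior of $I$;

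(b) $\|\psi\|_{C^p}\le C_N(\rho^p/N^d)^\ell$;

(c) some path in $I$ joins the faces $\xi_1=0$ and $\xi_1=1$, and $\|\nabla\psi\|\le\|\sigma'\|_\infty(\rho/N^d)^\ell$ along it.

*Proof.* Let $\chi(\xi_2,\dots,\xi_d)$ be smooth, compactly supported in $(0,1)^{d-1}$, and equal to $1$ near $[1/3,2/3]^{d-1}$. Define
$$\tau(s,t)=\sigma(3s)\,\sigma(3t-1)+\sigma(3s-2)\big(1-\sigma(3t-1)\big),$$
$$\phi_1(\xi)=(1-\chi)\,\phi_0(\xi)+\frac{\chi}{N}\sum_{j=0}^{N-1}\tau(N\xi_1-j,\xi_2).$$
We have $\tau=0$ for $s\le1/12$ and $\tau=1$ for $s\ge11/12$. So $\phi_1-\phi_0$ has compact support in the interior of $I$.

For $0\le j<N$, let
$$A_j(\xi)=\big(3\xi_2-1,\ \dots,\ 3\xi_d-1,\ 3(N\xi_1-j)-1\big).$$
These affine maps share a linear part $A$, and $A^d=\rho\,\mathbb I_d$. The boxes $I_j=A_j^{-1}(I)$ are disjoint and lie in the interior of $I$. On $I_j$ we have $\phi_1=(j+\phi_0\circ A_j)/N$. Define recursively
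$$\phi_{i+1}=\phi_1+\frac1N\sum_{j=0}^{N-1}(\phi_i-\phi_0)\circ A_j.$$
By induction, each $\phi_i$ is smooth and satisfies (a). Moreover, $\phi_{i+1}=(j+\phi_i\circ A_j)/N$ on $I_j$, while $\phi_{i+1}=\phi_1$ near every point outside the interiors of the boxes. We take $\psi=\phi_{d\ell}$.

*Proof of (b).* The difference $\phi_{i+1}-\phi_i$ is a sum of disjointly supported translates of $N^{-i}(\phi_1-\phi_0)\circ A^i$. Since $\|A^i\|\le C_N\rho^{i/d}$, its $C^p$ norm is at most $C_N(\rho^{p/d}/N)^i$. The ratio $\rho^{p/d}/N$ exceeds $1$, so summing over $i<d\ell$ gives (b).

*Proof of (c).* We show by induction that the two faces are joined by a path in $I$ on which $\nabla\phi_i$ always has the form $N^{-i}(A^i)^\top w$ with $\|w\|\le\|\sigma'\|_\infty$. For $i=0$, take a segment. Since $\nabla\phi_i=0$ on both faces, the endpoints of such a path may be prescribed freely on them.

For the inductive step, use the coordinates $(s,t)=(N\xi_1-j,\xi_2)$, with all other coordinates equal to $1/2$ on the straight pieces below. For $j=0,\dots,N-1$ in turn:

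1. Go straight from $(0,1/3)$ to $(1/2,1/3)$.
2. Cross $I_j$ to $(1/2,2/3)$ along the image under $A_j^{-1}$ of the path for $\phi_i$.
3. Go straight to $(1,2/3)$, and then straight to $(1,1/3)$.

The straight pieces avoid the interiors of the boxes, and $\phi_1$ is locally constant near them. So $\nabla\phi_{i+1}=0$ there. On $I_j$ we have $\nabla\phi_{i+1}=N^{-1}A^\top(\nabla\phi_i)\circ A_j$. This completes the induction, and $i=d\ell$ gives (c). ∎

*Proof of Theorem 4.* Theorem 1(ii) shows that the lower limit is at least $2q/3$ for every $f\in C^p$. We construct $f$ for which it is at most $2q/3$.

*Step 1: one loop.* With $\psi$ from Lemma 3, put
$$h=(N^d/\rho^p)^\ell<1,\qquad P(s)=3s^2-2s^3,\qquad\nu(\xi_2)=1+(h^{-1/3}-1)\,\sigma(\xi_2-2),$$
$$F(\xi)=h\Big[\big(1-\sigma(\xi_2-1)\big)\psi(\xi)+\sigma(\xi_2-1)\,P\big(\nu(\xi_2)\,\xi_1\big)\Big].$$
The function $\tilde\nu=h^{1/3}\nu$ and its derivatives are bounded independently of $h$, and
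$$hP(\nu\xi_1)=3h^{1/3}\tilde\nu^2\xi_1^2-2\tilde\nu^3\xi_1^3.$$
Multiply $F$ by a fixed compactly supported cutoff equal to $1$ near $[0,3]^d$. By Lemma 3(b), we then have $\|F\|_{C^p}\le C_N$ for all $\ell$.

Within $[0,3]^d$, the gradient of $F$ vanishes on the two connected hypersurfaces
$$\Sigma_0=\{\xi_1=0\},\qquad\Sigma_1=\{\nu(\xi_2)\,\xi_1=1\}.$$
Indeed, for $\xi_2\le2$ we have $\nu=1$, and on these sets $\psi$ and $P(\xi_1)$ have equal values and zero gradients. For $\xi_2\ge2$ we have $F=hP(\nu\xi_1)$, and $P'(0)=P'(1)=0$.

Near $I$ we have $F=h\psi$. So Lemma 3(c) joins $\Sigma_0$ to $\Sigma_1$ by a path on which
$$\|\nabla F\|<\epsilon:=2\|\sigma'\|_\infty\,\rho^{-(p-1)\ell}.$$

Near $\xi_2=3$ we have $F=hP(h^{-1/3}\xi_1)$. There the unbiased flow runs from points arbitrarily near $\Sigma_1$ to points arbitrarily near $\Sigma_0$. On the way it meets a gradient of norm $G=\frac32h^{2/3}$. This gives an $\epsilon$-loop in $[0,3]^d$, and
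$$\lim_{\ell\to\infty}\frac{\ln G}{\ln\epsilon}=\frac23\cdot\frac{p-d\ln N/\ln\rho}{p-1}.\tag{8}$$
The right side tends to $2q/3$ as $N\to\infty$.

*Step 2: a single function.* Choose disjoint closed balls $D_N$, $N\ge2$, in the interior of $Q$. For each $N$, translate and dilate $F$ so that its support lies in the interior of $D_N$. Then multiply it by a positive constant, independent of $\ell$, so that its $C^p$ norm is at most $2^{-N}$.

After a change of time, these operations carry the loop to a loop. They multiply $\epsilon$ and $G$ by a common factor that is independent of $\ell$, so (8) is unchanged. Choose $\ell=\ell(N)$ so large that the new values satisfy $\epsilon_N\le1/N$, with $\ln G_N/\ln\epsilon_N$ within $1/N$ of the limit in (8).

The sum $f$ of these disjointly supported functions converges in $C^p$. By Lemma 2, $R_f(\epsilon_N)\ge G_N$. Hence
$$\frac{\ln R_f(\epsilon_N)}{\ln\epsilon_N}\le\frac{\ln G_N}{\ln\epsilon_N}\longrightarrow\frac{2q}{3}.\qquad∎$$
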